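\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\TT}{\mathbb T}
\newcommand{\CC}{\mathcal C_n}
\newcommand{\LL}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\newcommand{\rt}{\varnothing}
\newcommand{\ch}{\operatorname{ch}}

\begin{document}
\title[Stable waves and the eigenvector friendship paradox]{Stable Waves and the Eigenvector Friendship Paradox on Random Graphs with Bounded Degrees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the eigenvector friendship paradox on the giant component of a supercritical, non-regular configuration model with bounded degrees, in which the maximal degree has positive density. We show that the principal eigenvector, divided by its typical entry, converges locally to an explicit random eigenfunction on a Galton--Watson tree, and we derive the limit of the rescaled empirical bias distribution. This includes the phase in which the eigenvector is localized. There a typical entry follows a mixture of one-sided stable laws of index $\alpha<1$, so it has infinite mean and is not determined by the neighborhood of its vertex. The result follows from a rigidity theorem: with high probability, \emph{every} positive vector that satisfies the equation for a given eigenvalue, up to a small relative error at most vertices, is after scaling locally close to one stable wave. The same description therefore survives any change of $o(n)$ edges that keeps the component connected and its largest eigenvalue bounded.
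\end{abstract}

\keywords{Generalized friendship paradox, eigenvector centrality, configuration model, local convergence, localization, stable laws}
\subjclass[2020]{05C80, 60B20, 60E07, 60J80}
\maketitle

\section{Introduction}
On average, people have fewer friends than their friends do. This observation of Feld \cite{Feld} is the friendship paradox, and its analogue for attributes other than the degree is the \emph{generalized friendship paradox} \cite{EJ}. When the attribute is the eigenvector centrality, the paradox holds on every connected graph \cite{Hig,HV}. We call this case the eigenvector friendship paradox (EFP).

An inequality between averages says little about a typical individual. For this reason \cite{HHP} studied the empirical distribution of the degree biases, and found its limit for sparse random graphs by local convergence. Bhattacharya, Chakrabarty and Hazra \cite{BCH} found the corresponding limit for the EFP in graphon models whose degrees grow faster than $(\log n)^\xi$ for some $\xi>4$. Their proof rests on a spectral gap. Neither method applies to the EFP when the degrees stay bounded. The gap may then close, and the eigenvector, unlike the degree or PageRank \cite{GHL}, need not be a local quantity.

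The bounded-degree problem has been studied by the non-rigorous cavity and replica methods \cite{KTW,KT,SVK}. These assume that certain fields arriving at a vertex are independent, and lead to a distributional equation for the entries. In \cite{SVK} its solution is selected by a second-moment normalization. The influence of high-degree vertices is discussed in \cite{KT,MZN}, and fat tails resembling those of stable laws were reported in \cite{Tak} for a model with two degrees.

Rigorous results on localization in sparse graphs, such as \cite{ADK,HM,BK}, describe the few vertices that carry the $\ell^2$ mass. The bias distribution depends on all the other vertices, where a localized vector is too small to be seen in $\ell^2$. In another direction, Backhausz and Szegedy \cite{BS} proved that the non-trivial almost eigenvectors of random regular graphs look locally like Gaussian waves; see \cite{DM} for an extension. That theorem also uses the $\ell^2$ normalization, under which a localized vector gives the zero wave.

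In this paper we describe the principal eigenvector at the scale of its typical entries, whether or not it is localized. We work with supercritical, non-regular configuration models with bounded degrees, whose maximal degree has positive density. Our main result classifies the local limits of all \emph{positive} almost eigenvectors, the error being measured relative to each entry. Up to scaling, there is exactly one limit for each eigenvalue $\lambda$ above or at a threshold $\Lambda$, and none below it. The limit is a one-sided stable wave of index $\alpha(\lambda)\le1$. For the principal eigenvector this proves the independence assumed by the cavity method. It also shows that in the localized phase the relevant solution has infinite mean, so that no second-moment condition can select it.

The main new step is the proof of independence. We show that the vector can be reconstructed from its values on one thin level set, and that these values carry too little information to correlate the branches at a typical vertex. No spectral gap, and no knowledge of where the vector localizes, is needed. Deleting and reattaching vertices is a standard device in rigorous cavity arguments; see \cite{CP}. The last step adapts the theory of the smoothing transform \cite{DL,ABM} to weights that depend on the whole subtree, using a transfer operator of the kind studied in \cite{May}.

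\section{Setup and Main Results}

\paragraph{\bf Model.} Let $G_n$ be the configuration model with degrees $d_1,\dots,d_n$, obtained by matching half-edges uniformly at random. We make two assumptions.

\smallskip\noindent
\textbf{Assumption A1.} For a fixed integer $q\ge2$, all degrees are at most $q+1$. The proportion of vertices of degree $j$ converges to $p_j$, and $p_{q+1}>0$.

\smallskip\noindent
\textbf{Assumption A2.} Let $\bar d=\sum_jjp_j$ and $\PP(N=j)=(j+1)p_{j+1}/\bar d$. Then $\kappa=\E N$ satisfies $1<\kappa<q$.

\begin{remark}
The condition $\kappa>1$ gives a giant component $\CC$, and $\kappa<q$ says that two different positive degrees occur. Since $G_n$ is simple with probability bounded away from zero, all results also hold for the uniform simple graph with these degrees. Some bound on the degrees is needed: in the Erd\H os--R\'enyi graph of constant mean degree the largest eigenvalue diverges \cite{KS}, and ratios of neighboring entries diverge with it.
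\end{remark}

\paragraph{\bf Eigenvector Friendship Paradox.} Let $A$ be the adjacency matrix of $\CC$, with largest eigenvalue $\lambda_1$ and eigenvector $r>0$, normalized by $\sum_ir_i^2=|\CC|$. As in \cite{BCH}, the bias of vertex $i$ is
\[
\Delta^E_{i,n}=\frac1{d_i}\sum_jA_{ij}r_j-r_i=\Big(\frac{\lambda_1}{d_i}-1\Big)r_i .
\]
We measure the typical entry of $u:\CC\to(0,\infty)$ by the number $\sigma(u)$ that solves
\[
\frac1{|\CC|}\sum_{i\in\CC}e^{-u_i/\sigma(u)}=\frac12 ,
\]
which is a smooth substitute for the median. Put $\sigma_n=\sigma(r)$, and let $\hat\mu_n^E$ be the empirical distribution of $\Delta^E_{i,n}/\sigma_n$ over $i\in\CC$. Let $\mathcal U_n(u)$ be the law of $\CC$, marked by $u/\sigma(u)$ and rooted at a uniform vertex. We fix a metric $\operatorname{dist}$ for local weak convergence of marked rooted graphs \cite{AL}.

\medskip
\paragraph{\bf Stable waves.} Let $T$ be the Galton--Watson tree with root $\rt$ and offspring law $N$. Let $\TT$ be the tree whose root $o$ has $D\sim p$ children, each carrying an independent copy of $T$. We write $\ch(v)$, $v^-$, $|v|$ and $T_v$ for the children, parent, generation and subtree of $v$, and $z\prec v$ if $z$ is a strict ancestor of $v$. Put
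\[
\rho=2\sqrt q,\qquad \gamma=1/\sqrt q .
\]
For $\lambda\ge\rho$, on any rooted tree with at most $q$ children per vertex, the system
\begin{equation}\label{g}
g_v=\Big(\lambda-\sum_{w\in\ch(v)}g_w\Big)^{-1}
\end{equation}
has a unique solution $g_v=g(T_v)$ in $[1/\lambda,\gamma]$; see the start of Section 3. On $T$ we define
\[
L_v=\prod_{z\prec v}g_z,\qquad M_k(\beta)=\E\sum_{|v|=k}L_v^\beta,\qquad m_\lambda(\beta)=\lim_{k\to\infty}M_k(\beta)^{1/k}.
\]

\begin{lemma}\label{exponent}({\bf The exponent and the weight}) Assume A1--A2 and let $\lambda\ge\rho$.
\begin{enumerate}
\item[(a)] The limit $m_\lambda(\beta)$ exists for $\beta\ge0$, and equals $1$ for exactly one value $\beta=\alpha(\lambda)$. The function $\alpha(\cdot)$ is continuous and decreases strictly to $0$, and
\begin{equation}\label{abounds}
\frac{\log\kappa}{\log\lambda}\le\alpha(\lambda)\le\frac{2\log\kappa}{\log q}.
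\end{equation}
\item[(b)] With $\alpha=\alpha(\lambda)$, the integrable solutions of
\begin{equation}\label{W}
W(T)=g_\rt^\alpha\sum_{w\in\ch(\rt)}W(T_w)\quad\text{a.s.}
\end{equation}
are the multiples of one solution $W$ with $\E W=1$. It has $\E W^2<\infty$, vanishes on finite trees, and is a.s.\ positive on infinite trees.
\end{enumerate}
\end{lemma}

Write $W_v=W(T_v)$ and
\[
\Lambda=\min\{\lambda\ge\rho:\alpha(\lambda)\le1\}.
\]
Let $\lambda\ge\Lambda$ and $\alpha=\alpha(\lambda)$. Given $\TT$, let $(h_v)_{v\ne o}$ be the non-negative field whose values within each generation are independent and which satisfies
\begin{equation}\label{h}
h_v=g_v\sum_{w\in\ch(v)}h_w
\end{equation}
and $\E[e^{-sh_v}\mid\TT]=\exp(-s^\alpha W_v)$ for $s\ge0$. These requirements are consistent by \eqref{W}. For $\alpha=1$ they say that $h_v=W_v$. Define
\begin{equation}\label{wave}
u_o=\frac{\sum_{x\sim o}h_x}{\lambda-\sum_{x\sim o}g_x},\qquad u_v=h_v+g_vu_{v^-}\quad(v\neq o).
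\end{equation}
The denominator is at least $\rho-(q+1)\gamma>0$, and \eqref{g} and \eqref{h} give $\sum_{w\sim v}u_w=\lambda u_v$ at every vertex. Condition $\TT$ to be infinite, and put $\Psi^\lambda=c_\lambda u$, where $c_\lambda$ is fixed by $\E e^{-\Psi^\lambda_o}=1/2$. We call $\Psi^\lambda$ the \emph{stable wave}, and write $\mathsf W_\lambda$ for the law of $(\TT,o,\Psi^\lambda)$.

\begin{theorem}\label{main}({\bf Local limit of the eigenvector and of the bias})
Assume A1--A2 and let $\alpha=\alpha(\Lambda)$. Then, in probability,
\[
\lambda_1\to\Lambda,\qquad \mathcal U_n(r)\Rightarrow\mathsf W_\Lambda,\qquad\hat\mu_n^E\Rightarrow\mu_\infty .
\]
Here $\mu_\infty$ is the law of
\begin{equation}\label{limit}
\Delta_\infty=c_\Lambda\Big(\frac\Lambda D-1\Big)\frac{\big(\sum_{x\sim o}W_x\big)^{1/\alpha}}{\Lambda-\sum_{x\sim o}g_x}\,S_\alpha
\end{equation}
given that $\TT$ is infinite, where $S_\alpha$ is independent of $\TT$ and $\E e^{-sS_\alpha}=e^{-s^\alpha}$. Moreover:
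\begin{enumerate}
\item[(a)] (Localized phase.) If $\alpha(\rho)<1$, then $\Lambda=2\sqrt q$, $\alpha<1$ and $\sigma_n\to0$ in probability.
\item[(b)] (Delocalized phase.) If $\alpha(\rho)>1$, then $\Lambda>2\sqrt q$, $\alpha=1$ and $\sigma_n^{-2}\to\E(\Psi_o^\Lambda)^2\in(0,\infty)$ in probability.
\end{enumerate}
\end{theorem}

The three limits hold at the critical point $\alpha(\rho)=1$ as well. They come from a more general statement. Call $u:\CC\to(0,\infty)$ a \emph{positive $\eps$-eigenvector for $\lambda$} if
\[
|(Au)_i-\lambda u_i|\le\eps u_i\quad\text{for all but at most $\eps n$ vertices }i .
\]
The vector may depend on the graph in any way, and its size is not restricted.

\begin{theorem}\label{rigid}({\bf Rigidity of positive almost eigenvectors})
Assume A1--A2. For every $\lambda\in\mathbb R$ and $\eta>0$ there is $\eps>0$ such that the following holds with probability tending to $1$.
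\begin{enumerate}
\item[(a)] If $\lambda<\Lambda$, there is no positive $\eps$-eigenvector for $\lambda$.
\item[(b)] If $\lambda\ge\Lambda$, positive $\eps$-eigenvectors for $\lambda$ exist, and every one of them satisfies $\operatorname{dist}(\mathcal U_n(u),\mathsf W_\lambda)\le\eta$.
\end{enumerate}
\end{theorem}

We shall see that every subsequential local limit has the form \eqref{wave} for some non-negative solution $h$ of \eqref{h}. In the main case $\alpha(\lambda)<1$, two things then have to be proved.

\smallskip\noindent
\textbf{Part 1:} the branches at the root, marked by $h$, are independent and identically distributed.

\smallskip\noindent
\textbf{Part 2:} this independence forces $h$ to be stable.

\section{Proofs}
We start with some facts about \eqref{g}. Constants $c,C>0$ may depend on $p$ and $\lambda$ and may change from line to line.

The recursion \eqref{g} is increasing and preserves $[0,\gamma]$. Let $\underline g^{(k)}\le\bar g^{(k)}$ be the values that it gives at the root when started from $0$ and from $\gamma$ in generation $k$. Put $\gamma_0=0$ and $\gamma_k=1/(\rho-q\gamma_{k-1})$, so that $\underline g^{(k)}\le\gamma_k\uparrow\gamma$. Any two runs of the recursion satisfy
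\begin{equation}\label{diff}
g_v-g_v'=g_vg_v'\sum_{w\in\ch(v)}(g_w-g_w'),\qquad g_vg'_v\le1/q .
\end{equation}
Since $q\gamma\gamma_k(\gamma-\gamma_{k-1})=\gamma-\gamma_k$, induction gives
\begin{equation}\label{trunc}
\bar g^{(k)}-\underline g^{(k)}\le\gamma-\gamma_k,\qquad \E\big[\bar g^{(k)}-\underline g^{(k)}\big]\le(\kappa/q)^k .
\end{equation}
Thus $g$ exists, is unique, and is continuous in the local topology. By \eqref{g}, it increases strictly when vertices are added to the tree.

Along the path $\rt=v_0,\dots,v_k=v$ we have $g_{v_j}=1/(b_j-g_{v_{j+1}})$, where
\[
b_j=\lambda-\sum_{w\in\ch(v_j)\setminus\{v_{j+1}\}}g_w\ \ge\ b_*:=\gamma+\gamma^{-1}>2 .
\]
Hence $L_v=\ell(b_0,\dots,b_{k-1};g_v)$ for a function $\ell$ on $[b_*,\infty)^k\times[0,\gamma]$. The map $x\mapsto1/(b-x)$ preserves $[0,\gamma]$, has derivative at most $1/2$, and has logarithmic derivative at most $1$. Summing a geometric series shows that $\log\ell$ is $2$-Lipschitz in each argument. In particular $L_v^\circ=\ell(b_0,\dots,b_{k-1};0)$, which does not depend on $T_v$, satisfies
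\begin{equation}\label{dist}
L_v^\circ\le L_v\le8L_v^\circ .
\end{equation}

We use the many-to-one formula in the following form. Let $N^*$ be the size-biased version of $N$. The expectation of a sum over $|v|=k$ is $\kappa^k$ times an expectation in which $v_0,\dots,v_{k-1}$ independently receive $N^*-1$ side branches, and these branches and $T_v$ are independent copies of $T$. The $b_j$ then become independent copies $B_j$ of a variable $B\in[b_*,\lambda]$. For $z\in\mathbb C$ define
\[
(\LL_zf)(x)=\kappa\,\E\Big[(B-x)^{-z}f\Big(\frac1{B-x}\Big)\Big].
\]

\begin{proof}[Proof of Lemma \ref{exponent}]
(a) By \eqref{dist}, $8^{-\beta}M_kM_l\le M_{k+l}\le8^\beta M_kM_l$. Hence the limit exists and
\begin{equation}\label{Mk}
8^{-\beta}m_\lambda(\beta)^k\le M_k(\beta)\le8^\beta m_\lambda(\beta)^k .
\end{equation}
As a locally uniform limit, $m$ is jointly continuous in $\lambda$, $\beta$ and the offspring law on $\{0,\dots,q\}$. We have $m_\lambda(0)=\kappa$ and $\lambda^{-t}m_\lambda(\beta)\le m_\lambda(\beta+t)\le\gamma^tm_\lambda(\beta)$ for $t\ge0$. Also $\lambda g_v$ is non-increasing in $\lambda$, so $m_{\lambda'}(\beta)\le(\lambda/\lambda')^\beta m_\lambda(\beta)$ for $\lambda'\ge\lambda$. These facts give (a).

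(b) Write \eqref{W} as $W=\mathcal SW$. The operator $\mathcal S$ is bounded on $L^2$, and $Z_k=\sum_{|v|=k}L_v^\alpha$ satisfies $Z_{k+1}=\mathcal SZ_k$ and $c\le\E Z_k\le C$. Splitting pairs of vertices at their last common ancestor and using \eqref{dist}, we get
\[
\E Z_k^2\le C\sum_{j\ge0}M_j(2\alpha)<\infty .
\]
A weak limit point in $L^2$ of the Ces\`aro means of $Z_k$ is therefore a non-negative solution with positive mean. We normalize it to obtain $W$. It vanishes on finite trees. Since $\PP(W=0)<1$ is a fixed point of the generating function of $N$, it equals the extinction probability.

The functions $\LL_\alpha^k1(x)=\kappa^k\E\,\ell(B_0,\dots,B_{k-1};x)^\alpha$ lie between $c$ and $C$ and are uniformly Lipschitz on $[0,\gamma]$. A limit point of their Ces\`aro means is a continuous $f_0>0$ with $\LL_\alpha f_0=f_0$. By the many-to-one formula, $\E[f_0(g_\rt)\mathcal SX]=\E[f_0(g_\rt)X]$ for every integrable $X$. If $X=\mathcal SX$, then $|X|\le\mathcal S|X|$, and this identity forces equality. So the independent variables $X(T_w)$ a.s.\ do not have opposite signs. As $\PP(N\ge2)>0$, the variable $X$ has one sign. Applying this to the centered solution $X-(\E X)W$ gives $X=(\E X)W$.
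\end{proof}

The proofs of the two theorems take the following steps.
\begin{enumerate}
\item We collect the properties of $G_n$ that we need. All later arguments concern a fixed sequence of graphs with these properties.
\item We show that positive almost eigenvectors have ergodic subsequential limits.
\item We identify these limits when $\alpha(\lambda)\ge1$.
\item We prove \textbf{Part 1}.
\item We prove \textbf{Part 2}.
\item We locate $\lambda_1$ and conclude.
\end{enumerate}

We abbreviate ``with probability tending to $1$'' to whp. The graph $G_n$ converges locally in probability to $\TT$ \cite[Theorem 4.1]{vdH}. Let $\zeta=\PP(|\TT|=\infty)$. We also use the following case of the main result of \cite{BR}. For every $\eta>0$ there is $c>0$ such that, for large $n$, the configuration model on any degree sequence bounded by $q+1$ whose empirical law is within $c$ of $p$ has the following property with probability at least $1-e^{-cn}$: its largest component has between $(\zeta-\eta)n$ and $(\zeta+\eta)n$ vertices, and all others have at most $\eta n$.

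\begin{lemma}\label{geom}
For every $\eta>0$ there is $\delta>0$ such that whp the following hold for all $S\subset\CC$.
\begin{enumerate}
\item[(a)] If $|S|\ge\eta n$ and $|\CC\setminus S|\ge\eta n$, then at least $\delta n$ edges leave $S$.
\item[(b)] If $|S|\le\delta n$, then the principal submatrix $A_S$ has norm at most $\rho+\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We may assume that $\eta<\zeta$. If (a) fails, then, outside an event of probability $o(1)$, deleting at most $\delta n$ edges leaves no component larger than $(\zeta-\eta/2)n$. Fix a set of at most $2\delta n$ half-edges. Given that they are matched among themselves, the remaining edges form a configuration model. For small $\delta$, its largest component is this small with probability at most $e^{-cn}$, where $c$ does not depend on $\delta$. There are only $e^{O(\delta\log(1/\delta))n}$ such sets, so a union bound applies.

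(b) Let $\theta=\eta/\sqrt q$. For $s\le\delta n$ and small $\delta$, the expected number of $s$-sets spanning more than $(1+\theta)s$ edges is at most
\[
\binom ns2^{(q+1)s}(Cs/n)^{(1+\theta)s}\le\big(C'(s/n)^\theta\big)^s .
\]
The sum over $1\le s\le\delta n$ tends to $0$, so whp there is no such set. We now use the orientation argument of \cite{Hay}. By the max-flow min-cut theorem, each edge $xy$ in $S$ can be split into shares $\omega_{xy}+\omega_{yx}=1$ so that $\sum_y\omega_{xy}\le1+\theta$ for every $x$. Sum the inequality
\[
2|f_xf_y|\le(\omega_{xy}\gamma^{-1}+\omega_{yx}\gamma)f_x^2+(\omega_{yx}\gamma^{-1}+\omega_{xy}\gamma)f_y^2
\]
over these edges. The coefficient of $f_x^2$ is at most $(q+1)\gamma+(1+\theta)(\gamma^{-1}-\gamma)\le\rho+\eta$.
\end{proof}

Let $\mathcal H$ be the set of half-edges. For $a\in\mathcal H$, let $T^a$ be the tree of non-backtracking walks that start by leaving through $a$, rooted at the walk of length one. A \emph{labelling} is a map $\tau:\mathcal H\to\{0,\dots,J\}$. It gives each vertex of $T^a$ the label of the half-edge through which that walk arrives at its endpoint.

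Let $\Phi$ be a $[0,1]$-valued function of labelled rooted trees that vanishes on the empty tree. We write $\Phi^\delta$ for its expected value on the cluster of the root after each vertex is deleted independently with probability $\delta$. The next lemma says that a sparse labelling cannot correlate such functions on different branches, even if it is chosen after seeing the graph.

\begin{lemma}\label{decouple}
There is $c_0=c_0(q)>0$ with the following property. Let $\eta,\delta,\eps\in(0,1)$ and $J\ge1$ satisfy
\begin{equation}\label{entropy}
\eps\log(eJ/\eps)\le c_0\eta^2\delta .
\end{equation}
Let $\Phi$ depend on finitely many generations, and let $1\le j\le q+1$. Then whp every labelling $\tau$ with at most $\eps|\mathcal H|$ non-zero labels satisfies
\begin{equation}\label{dec}
\bigg|\frac1n\sum_{x:\,d_x=j}\ \prod_{a\text{ at }x}\Phi^\delta(T^a,\tau)-p_j\Big(\frac1{|\mathcal H|}\sum_{a\in\mathcal H}\Phi^\delta(T^a,\tau)\Big)^j\bigg|\le\eta .
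\end{equation}
\end{lemma}

\begin{proof}
Put each vertex in a set $U$ with probability $\delta$, independently of everything else. Let $\mathcal H_U$ be the set of half-edges at $U$, and $n_j$ the number of vertices of degree $j$ in $U$. For $a\in\mathcal H_U$, let $\phi_a$ be the value of $\Phi$ on the subtree of walks in $T^a$ that avoid $U$ after their start. Put
\[
X=\sum_{x\in U:\,d_x=j}\ \prod_{a\text{ at }x}\phi_a,\qquad Y=\frac1{|\mathcal H_U|}\sum_{a\in\mathcal H_U}\phi_a .
\]
Fix $\tau$, and fix $U$ with $\bar d\delta n/2\le|\mathcal H_U|\le2(q+1)\delta n$, which holds whp. If the partner of $a$ lies in $\mathcal H_U$, then $\phi_a=0$. Otherwise $\phi_a$ depends only on that partner and on the labelled graph $G_n-U$.

Permuting $\mathcal H_U$ uniformly at random therefore preserves the law of the matching and merely permutes the numbers $\phi_a$. Under this permutation $Y$ is constant, $X$ has mean $n_jY^j+O(1)$, and a transposition changes $X$ by at most $2$. For large $n$, the Azuma--Hoeffding inequality gives
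\[
\PP\big(|X-n_jY^j|>\eta\delta n/2\mid U\big)\le2e^{-c_1\eta^2\delta n},
\]
where $c_1$ depends only on $q$. There are at most $(eJ/\eps)^{\eps(q+1)n}$ labellings. With $c_0=c_1/(2q+2)$, we conclude that whp $|X-n_jY^j|\le\eta\delta n/2$ for all of them.

Now choose, as a function of $G_n$ alone, a labelling that maximizes the left side of \eqref{dec}. Given $G_n$, the variables $X$, $n_j$, $|\mathcal H_U|$ and $\sum_a\phi_a$ are sums of bounded local functions of $U$, so their variances are $O(n)$. Balls of any fixed radius are trees around all but $o_p(n)$ vertices, and there the deletions in different branches are independent. Thus $X/(\delta n)$ and $Y$ are within $o_p(1)$ of the two averages in \eqref{dec}, while $n_j/(\delta n)\to p_j$ in probability. The left side of \eqref{dec} is therefore at most $\eta/2+o_p(1)$.
\end{proof}

Call a deterministic sequence of graphs with the given degrees, indexed by infinitely many $n$, \emph{typical} if
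\begin{itemize}
\item it converges locally to $\TT$, and $|\CC|/n\to\zeta$;
\item each conclusion of Lemmas \ref{geom} and \ref{decouple}, with rational parameters and rational-valued $\Phi$, holds for all large $n$.
\end{itemize}
These are countably many conditions, each holding whp. By a diagonal choice, a limit that holds along every typical sequence holds in probability for $G_n$. Labelled trees with at most $q$ children per vertex form a compact space. So, by uniform approximation, a typical sequence satisfies \eqref{dec} with $\eta+o(1)$ for every continuous $\Phi$.

In the next three lemmas we fix a typical sequence, a number $\lambda$, and positive $\eps_n$-eigenvectors $u_n$ for $\lambda$, with $\eps_n\to0$ and $\sigma(u_n)=1$. We extend $u_n$ by $0$ outside $\CC$.

\begin{lemma}\label{tight}
Every subsequence has a further subsequence along which $(G_n,u_n)$ converges locally to some $(\TT,o,u)$. Any such limit has these properties.
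\begin{enumerate}
\item[(a)] Almost surely $\sum_{w\sim v}u_w=\lambda u_v$ for all $v$, with $u>0$ if $\TT$ is infinite and $u=0$ otherwise.
\item[(b)] We have $\lambda\ge\rho$.
\item[(c)] A measurable function of $(\TT,o,u)$ that does not depend on the root is a.s.\ constant on $\{|\TT|=\infty\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\sigma(u_n)=1$, at least a third of $\CC$ has $u_n\le2$, and at least a third has $u_n\ge1/4$. Let $K=|\lambda|+2$. On all but $o(n)$ edges of $\CC$, the two values of $u_n$ differ by a factor less than $K$. Suppose that $u_n>2K^l$ at $\eta n$ vertices, where $\eta<\zeta/4$. By Lemma \ref{geom}(a), at least $\delta n$ edges leave each of the sets $\{u_n>2K^j\}$, $0\le j\le l$. A non-exceptional edge leaves at most one of them, so $l(\delta-o(1))\le q+1$. The same argument applies to small values. Hence $\log u_n$ is tight on $\CC$, and subsequential limits exist.

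The eigenvalue equation passes to the limit at the root. Also $\PP(u_o>0)=\zeta$, and $u=0$ on finite trees. Local limits satisfy the mass transport principle \cite{AL}, so what holds a.s.\ at the root holds a.s.\ everywhere. This proves (a), and shows that $\mathcal U_n(u_n)$ converges to the law of $(\TT,o,u)$ given $|\TT|=\infty$.

By the Schur test, $\lambda$ is at least the largest eigenvalue of any finite subtree of an infinite $\TT$. With positive probability $\TT$ is infinite and contains a given ball of the $(q+1)$-regular tree. The largest eigenvalues of these balls tend to $\rho$, which proves (b).

For (c), let $I\subset\{|\TT|=\infty\}$ be an invariant event with $0<\PP(I)<\zeta$. Choose a continuity set $I'$ with $\PP(I\triangle I')<\theta$, and let $S=\{i\in\CC:(G_n,i,u_n)\in I'\}$. Then $|S|/n$ is within $\theta+o(1)$ of $\PP(I)$, and at most $(2(q+1)\theta+o(1))n$ edges leave $S$. For small $\theta$ this contradicts Lemma \ref{geom}(a).
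\end{proof}

\begin{lemma}\label{deloc}
If $\alpha(\lambda)\ge1$, then $\lambda=\Lambda$, and $(\TT,o,u)$ given $|\TT|=\infty$ has law $\mathsf W_\Lambda$.
\end{lemma}

\begin{proof}
Here $\lambda\le\Lambda$ and $\alpha(\Lambda)=1$. Let $\phi$ be the function \eqref{wave} for the eigenvalue $\Lambda$, with $h=W$. We check that it does not depend on the root. For an edge $xy$, let $(g,W)$ belong to the branch at $y$ away from $x$, and $(g',W')$ to the opposite branch. The first formula in \eqref{wave}, applied with root $x$ and with root $y$, gives
\[
\phi_x=\frac{W'+g'W}{1-gg'},\qquad\phi_y=\frac{W+gW'}{1-gg'}.
\]
So $\phi_y=W+g\phi_x$, which agrees with the second formula.

On infinite trees define the Markov operator $PF(x)=\sum_{y\sim x}\phi_yF(y)/(\Lambda\phi_x)$. We have $\E\phi_o^2<\infty$, and mass transport gives $\E[\phi_o^2PF(o)]=\E[\phi_o^2F(o)]$ for bounded $F$. The ratio $R=u/\phi$ satisfies $PR=(\lambda/\Lambda)R$. With $\varphi(t)=t/(1+t)$, Jensen's inequality gives
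\[
P\varphi(R)\le\varphi(PR)\le\varphi(R).
\]
The two ends have the same weighted expectation, so both inequalities are equalities. The second forces $\lambda=\Lambda$, and the first then forces $R$ to be constant on the tree. By Lemma \ref{tight}(c) the constant is deterministic, and $\sigma(u_n)=1$ identifies it as $c_\Lambda$.
\end{proof}

Now suppose that $\alpha(\lambda)<1$, so that $m_\lambda(1)<1$. For $v\ne o$ define
\[
h_v=u_v-g_vu_{v^-}.
\]
This is the usual passage to non-backtracking variables; compare \cite{Ana,SVK}. The eigenvalue equation gives \eqref{h} and \eqref{wave}. It also gives $u_v\ge\underline g^{(k)}(T_v)u_{v^-}$ by induction on $k$, so $h\ge0$. Let $(T,h)$ be the marked tree whose law is defined by
\[
\E F(T,h)=\bar d^{-1}\,\E\sum_{x\sim o}F(T_x,h).
\]
Without its marks it is the Galton--Watson tree $T$. For $F\ge0$, mass transport gives
\begin{equation}\label{mtp}
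\E\sum_{|v|=k}F(T_v,h)\le q^k\,\E F(T,h).
\end{equation}

\begin{lemma}[Proof of Part 1]\label{part1}
Let $\alpha(\lambda)<1$. Given $D$, the marked branches $(T_x,h)$, $x\sim o$, listed in random order, are independent copies of $(T,h)$.
\end{lemma}

\begin{proof}
\emph{A thin level set.} The function $f(t)=\PP(e^t<h_\rt\le\lambda e^t)$ has integral at most $\log\lambda$. The function $\eps(t)=1/(t\log t\log\log t)$ is not integrable at infinity. So there are arbitrarily large $t$ with $f(t)<\eps(t)$. Excluding a countable set, we may assume that none of $e^t$, $\lambda e^t$ and $je^t/t$, $j\ge1$, is an atom of $h_\rt$. We let $t\to\infty$ through such values. Define
\[
\tau_v=\lceil te^{-t}h_v\rceil\,\mathbf 1\{e^t<h_v\le\lambda e^t\},\qquad J=\lceil\lambda t\rceil,
\]
and call $v$ \emph{labelled} if $\tau_v\ne0$. Choose a rational $\eps\in[\eps(t),2\eps(t)]$ and a rational $\delta$ within a factor $2$ of $1/(t\sqrt{\log\log t})$. Then
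\begin{equation}\label{scales}
\eps\log(eJ/\eps)=o(\delta),\qquad\delta t\to0 .
\end{equation}

\emph{Reconstruction.} Let $k=\lceil Kt\rceil$, where $m_\lambda(1)^K\le e^{-2}$. In a labelled tree, let $V$ be the set of labelled vertices $v$ with $|v|\le k$ that have no labelled strict ancestor. Put
\[
H=\frac{e^t}t\sum_{v\in V}L_v\tau_v .
\]
This is a continuous function of the labelled tree. Let $H'$ be its value on the cluster of the root after deletion with probability $\delta$. We claim that
\begin{equation}\label{recon}
H'\to h_\rt\quad\text{in probability as }t\to\infty .
\end{equation}

By \eqref{h}, $h_w\le\lambda h_v$ for $w\in\ch(v)$. So on the event $\{h_\rt\le e^t\}$, whose probability tends to $1$, the field stays at most $e^t$ along each path until the path meets a labelled vertex. Iterating \eqref{h} on this event gives
\begin{equation}\label{cut}
0\le h_\rt-\sum_{v\in V}L_vh_v\le e^t\sum_{|v|=k}L_v .
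\end{equation}
By \eqref{Mk}, the right side has mean at most $8e^{-t}$. Replacing $h_v$ by $e^t\tau_v/t$ changes each term of the sum over $V$ by a factor of at most $1+1/t$.

It remains to control the deletions. Write $\E_\delta$ for the expectation over them. Let $g_z'$ be the value of $g$ on the cluster of $z$ in $T_z$, with $g_z'=0$ if $z$ is deleted. By \eqref{diff},
\[
\E_\delta(g_z-g_z')\le\delta+q^{-1}\sum_{w\in\ch(z)}\E_\delta(g_w-g_w').
\]
Iteration gives $\E_\delta(g_z-g'_z)\le\delta Q_z$, where $Q_z=\sum_{y\in T_z}q^{|z|-|y|}$. Each generation contributes at most $1$ to $Q_\rt$, so
\[
\PP(Q_\rt>l+1)\le\sum_{j\ge l}(\kappa/q)^j .
\]
Hence $\E e^{\theta Q_\rt}<\infty$ for some $\theta>0$. Summing the identity $Q_z=1+q^{-1}\sum_{w\in\ch(z)}Q_w$ over $z\prec v$ gives
\[
\sum_{z\prec v}Q_z\le2|v|+Q_v+\sum_wQ_w,
\]
where $w$ runs over the roots of the side branches of the path to $v$. The many-to-one formula now gives $\E\sum_{|v|\le k}\exp(\theta\sum_{z\prec v}Q_z)\le C^k$. So, with probability tending to $1$, we have $\sum_{z\prec v}Q_z\le C'k$ for all $|v|\le k$.

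After deletion the weight of $v$ is $L'_v=\mathbf 1\{v\text{ is kept}\}\prod_{z\prec v}g_z'\le L_v$. On the events above,
\[
\E_\delta\sum_{v\in V}(L_v-L_v')h_v\le\sum_{v\in V}L_vh_v\Big(\delta+\lambda\delta\sum_{z\prec v}Q_z\Big)\le C\delta k\,h_\rt .
\]
Together with \eqref{scales} and \eqref{cut}, this proves \eqref{recon}.

\emph{Decoupling.} Let $F$ be a continuous $[0,1]$-valued function of finitely many generations of a marked tree. For a labelled tree, let $\Phi$ be the value of $F$ when each vertex $v$ is given the mark $H(T_v,\tau)$. By \eqref{recon}, \eqref{mtp} and $\delta\to0$,
\begin{equation}\label{approx}
\E\big|\Phi^\delta(T,\tau)-F(T,h)\big|\to0\quad\text{as }t\to\infty .
\end{equation}

For a half-edge $a$ of $G_n$ leading from $y$ to $x$, label its partner by the formula for $\tau$, with $u_n(x)-g(T^a)u_n(y)$ in place of $h_v$. Since $g$ is continuous and the thresholds are not atoms, these labelled graphs converge locally to the labelled tree. The proportion of non-zero labels tends to $f(t)<\eps$.

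Fix a rational $\eta\in(0,1)$. For large $t$, \eqref{scales} implies \eqref{entropy}. In \eqref{dec} let $n\to\infty$, then $t\to\infty$ using \eqref{approx}, and finally $\eta\to0$. We obtain
\[
\E\Big[\mathbf 1\{D=j\}\prod_{x\sim o}F(T_x,h)\Big]=p_j\big(\E F(T,h)\big)^j .
\]
Thus, given $D=j$, the point process of marked branches has the Laplace functional of $j$ independent copies of $(T,h)$.
\end{proof}

For Part 2 we need a non-lattice property. Let $\mathcal A$ be the space of functions that are continuous on the closed unit disc and holomorphic inside it, with the supremum norm.

\begin{lemma}\label{lattice}
Let $\alpha=\alpha(\lambda)$. For real $\xi\ne0$, the operator $1-\LL_{\alpha+i\xi}$ is invertible on $\mathcal A$, and its inverse is smooth in $\xi$.
\end{lemma}

\begin{proof}
Since $B\ge b_*>2$, the operator $\LL_z$ maps $\mathcal A$ boundedly to bounded holomorphic functions on a disc of radius greater than $1$. It is therefore compact by Montel's theorem, and it is entire in $z$. So it suffices to exclude a non-zero $f$ with $\LL_{\alpha+i\xi}f=f$.

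Such an $f$ does not vanish identically on $[0,\gamma]$. With $f_0$ as in the proof of Lemma \ref{exponent}, the function $\varphi=f/f_0$ on $[0,\gamma]$ satisfies
\[
\varphi(x)=\E\Big[\frac{\kappa y^\alpha f_0(y)}{f_0(x)}\,y^{i\xi}\varphi(y)\Big],\qquad y=\frac1{B-x}.
\]
The fraction is positive and has mean $1$. If $x$ maximizes $|\varphi|$, it follows that $y^{i\xi}\varphi(y)=\varphi(x)$ for $y=1/(b-x)$ and every $b$ in the support of $B$. In particular $y$ is again a maximizer. Iterating with the same $b$, we converge to the point $y_b\in[1/\lambda,\gamma]$ with $y_b+1/y_b=b$, and we find that $y_b^{i\xi}=1$. Hence $B$ has finite support.

However, by A2 there is $j<q$ with $\PP(N=j)>0$. Consider the tree with $q$ children per vertex before generation $k$ and $j$ children from then on. It lies in the support of $T$, and its value of $g$ increases strictly with $k$. Since $g$ is continuous, $g(T)$ has infinite support. As $\PP(N^*\ge2)>0$, so does $B$, a contradiction.
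\end{proof}

\begin{lemma}[Proof of Part 2]\label{part2}
Let $\alpha=\alpha(\lambda)<1$. Let $(T,h)$ be the Galton--Watson tree with finite non-negative marks satisfying \eqref{h}. Suppose that, given their number, the marked subtrees at the children of the root are independent copies of $(T,h)$. Then there is $b\ge0$ such that
\[
\E[e^{-sh_\rt}\mid T]=\exp(-bs^\alpha W),\qquad s\ge0 .
\]
\end{lemma}

\begin{proof}
Constants may now depend on the law of $h$. Let $\mathcal F_k$ be generated by the unmarked tree up to generation $k$. Given $\mathcal F_k$, the marked subtrees at generation $k$ are independent copies of $(T,h)$.

\emph{Step 1: the tail of $h_\rt$.} For $0<\eps\le1$ let $V_\eps=\{v:\eps/(8\lambda)\le L_v^\circ\le\eps\}$. The first vertices on their paths with $L_v<\eps$ belong to $V_\eps$, and the sum of $L_v^\alpha W_v$ over them equals $W$. On the other hand, a path from the root contains at most $C$ vertices of $V_\eps$. So $V_\eps$ is a union of $C$ antichains, over each of which that sum is at most $W$. Since $W_v$ is independent of $L_v^\circ$, taking expectations gives
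\begin{equation}\label{count}
\eps^{-\alpha}\le\E|V_\eps|\le C\eps^{-\alpha}.
\end{equation}
Summing over dyadic scales, we get $\E\#\{v:L^\circ_v\ge\eps\}\le C\eps^{-\alpha}$ for all $\eps>0$.

Let $Y=\#\{v\in V_\eps:h_v>x\}$ and $\theta=\eps^{-\alpha}\PP(h_\rt>x)$. Then $\theta\le\E Y\le C\theta$. Pairs on a common path from the root contribute at most $C\theta$ to $\E Y^2$. Any other pair lies in the subtrees of two distinct children of some vertex $z$. By \eqref{dist}, each of the two vertices has $L^\circ$-weight at least $c\eps/L_z^\circ$ when this weight is computed within its own subtree. Given the tree outside $T_z$ and the number of children of $z$, the numbers of such vertices with mark above $x$ in the two subtrees are independent, with means at most $C\theta(L_z^\circ)^\alpha$. Therefore
\[
\E Y^2\le C\theta+C\theta^2\sum_jM_j(2\alpha)\le C'(\theta+\theta^2).
\]
So there is $c_2>0$, independent of $x$ and $\eps$, such that $\theta\ge1$ implies $\PP(Y\ge1)\ge c_2$.

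If $Y\ge1$, then $h_\rt>\eps x/(8\lambda)$. Choose $x_0>0$ with $\PP(h_\rt>x_0)<c_2$. For $x\ge8\lambda x_0$ take $\eps=8\lambda x_0/x$. Then $\theta<1$, so $\PP(h_\rt>x)\le Cx^{-\alpha}$. As $\alpha<1$, it follows that
\begin{equation}\label{lap}
1-\E e^{-sh_\rt}\le Cs^\alpha .
\end{equation}

\emph{Step 2: integrability.} Put $\psi_T(s)=-\log\E[e^{-sh_\rt}\mid T]$, which is finite, continuous and non-decreasing. For $|v|=k$, let $\bar L_v$ be the value of $L_v$ when \eqref{g} is started from $\gamma$ in generation $k$. It is $\mathcal F_k$-measurable, and $L_v\le\bar L_v\le\gamma^k$. Since $h_\rt=\sum_{|v|=k}L_vh_v$, the bound \eqref{lap} gives, for fixed $s$ and large $k$,
\begin{equation}\label{fatou}
-\log\E[e^{-sh_\rt}\mid\mathcal F_k]\le Cs^\alpha\sum_{|v|=k}\bar L_v^\alpha .
\end{equation}
The last sum has mean $\kappa^k\E\,\ell(\bar B_0,\dots,\bar B_{k-1};\gamma)^\alpha$, where $\bar B_j$ is the truncated version of $B_j$. The pairs $(\bar B_j,B_j)$ are independent and bounded, and $\E|\bar B_j-B_j|\le C(\kappa/q)^{k-j}$ by \eqref{trunc}.

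Replace the $\bar B_j$ by the $B_j$ one at a time. Since $\log\ell$ is Lipschitz in each argument, the $j$th replacement changes the mean by a factor of at most $1+C(\kappa/q)^{k-j}$. The product of these factors is bounded, so the mean is at most $CM_k(\alpha)\le C'$. Martingale convergence and Fatou's lemma in \eqref{fatou} give
\begin{equation}\label{psi}
\E\psi_T(s)\le Cs^\alpha\quad\text{for all }s>0 .
\end{equation}

\emph{Step 3: homogeneity.} By conditional independence,
\begin{equation}\label{linear}
\psi_T(s)=\sum_{w\in\ch(\rt)}\psi_{T_w}(g_\rt s)=\sum_{|v|=k}\psi_{T_v}(L_vs).
\end{equation}
For continuous $f$ on $[0,\gamma]$ put $I_t(f)=e^{-\alpha t}\E[\psi_T(e^t)f(g_\rt)]$. By \eqref{psi} this is continuous in $t$ and bounded by $C\|f\|_\infty$. Let $F(x,t)$ be continuous and rapidly decreasing in $t$, uniformly in $x$. Using \eqref{linear}, the many-to-one formula and a shift of $t$, we get
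\begin{equation}\label{inv}
\int_{\mathbb R} I_t\big(F(\cdot,t)-\tilde F(\cdot,t)\big)\,dt=0,
\end{equation}
where $\tilde F(x,t)=\kappa\E[y^\alpha F(y,t-\log y)]$ and $y=1/(B-x)$.

Given a polynomial $f$ and $\chi\in C_c^\infty(\mathbb R\setminus\{0\})$, Lemma \ref{lattice} allows us to take
\[
F(x,t)=\int\chi(\xi)e^{-i\xi t}\big[(1-\LL_{\alpha+i\xi})^{-1}f\big](x)\,d\xi .
\]
Then $F-\tilde F=f(x)\hat\chi(t)$, and \eqref{inv} reads $\int I_t(f)\hat\chi(t)\,dt=0$. The Fourier transform of $t\mapsto I_t(f)$ is thus supported at $0$. This function is then a bounded polynomial, hence a constant. Since $f$ was arbitrary,
\[
\E[\psi_T(s)\mid g_\rt]=s^\alpha\,\E[\psi_T(1)\mid g_\rt].
\]
By monotonicity this holds a.s.\ for all $s$ at once.

In the last sum of \eqref{linear}, condition the term of $v$ on $g_v$ and on the tree outside $T_v$. These determine $L_v$, so we obtain $\E[\psi_T(s)\mid\mathcal F_k]=s^\alpha\E[\psi_T(1)\mid\mathcal F_k]$. Letting $k\to\infty$ gives $\psi_T(s)=s^\alpha\psi_T(1)$. By \eqref{linear}, $\psi_T(1)$ is an integrable solution of \eqref{W}, so it equals $bW$ for some $b\ge0$.
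\end{proof}

\begin{proof}[Proof of Theorems \ref{main} and \ref{rigid}]
We first prove the following statement.

\smallskip
$(*)$ \emph{Along a typical sequence, if $u_n$ are positive $\eps_n$-eigenvectors for $\lambda$ and $\eps_n\to0$, then $\lambda\ge\Lambda$ and $\mathcal U_n(u_n)\Rightarrow\mathsf W_\lambda$.}
\smallskip

Take a subsequential limit as in Lemma \ref{tight}, so that $\lambda\ge\rho$. Lemma \ref{deloc} covers the case $\alpha(\lambda)\ge1$. If $\alpha(\lambda)<1$, then $\lambda\ge\Lambda$ by definition. By mass transport, $(T,h)$ has the law of the branch at $o$ away from a uniform neighbor, with $D$ size-biased. Lemma \ref{part1} therefore shows that $(T,h)$ satisfies the hypothesis of Lemma \ref{part2}. Together, the two lemmas show that given $\TT$ the marks in each generation are independent, with Laplace transforms $\exp(-bs^\alpha W_v)$. By \eqref{wave}, on infinite trees $u$ is in law a constant multiple of $\Psi^\lambda$. The normalization makes this constant $1$, and $(*)$ follows.

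\emph{The principal eigenvector.} Along a typical sequence, pass to a subsequence on which $\lambda_1\to\lambda$ and $\sigma_n\to\sigma$. This is possible because $\lambda_1\le q+1$ and a third of the entries of $r$ are at least $\sigma_n/4$. By $(*)$, $\lambda\ge\Lambda$ and $\mathcal U_n(r)\Rightarrow\mathsf W_\lambda$. If $\alpha(\lambda)=1$, then $\lambda=\Lambda$.

If $\alpha(\lambda)<1$, then $\E(\Psi_o^\lambda)^2=\infty$, and Fatou's lemma forces $\sigma=0$. For $\eta\in(0,1)$ the set $S=\{r>\eta\}$ then has size $o(n)$. Splitting $r$ over $S$ and its complement, Lemma \ref{geom}(b) gives
\[
\lambda_1=\frac{\langle r,Ar\rangle}{|\CC|}\le\|A_S\|+3(q+1)\eta\le\rho+3(q+1)\eta+o(1).
\]
Thus $\lambda=\rho=\Lambda$. In both cases we get $\lambda_1\to\Lambda$ and $\mathcal U_n(r)\Rightarrow\mathsf W_\Lambda$, and we have also proved Theorem \ref{main}(a). Given $\TT$, the sum $\sum_{x\sim o}h_x$ has the law of $(\sum_{x\sim o}W_x)^{1/\alpha}S_\alpha$, which gives \eqref{limit}.

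For Theorem \ref{main}(b) we have $\Lambda>\rho$. Put $S=\{r>K\}$ and $f=(r-K)_+$. Then $Af\ge\lambda_1f-(q+1)K$ entrywise, so
\[
(\lambda_1-\|A_S\|)\|f\|_2^2\le(q+1)K|S|^{1/2}\|f\|_2 .
\]
Since $|S|\le n/K^2$, Lemma \ref{geom}(b) gives $\sum_{i\in S}r_i^2\le CK^2|S|$ for large $K$ and $n$. Moreover $\limsup_n|S|/|\CC|\le\PP(\sigma\Psi^\Lambda_o\ge K)=o(K^{-2})$, because $\E W^2<\infty$. So $r_i^2$ is uniformly integrable for uniform $i$, and $\sigma^2\E(\Psi_o^\Lambda)^2=1$. Theorem \ref{main} is proved.

\emph{Rigidity.} Suppose that Theorem \ref{rigid}(a), or the distance bound in (b), holds whp for no $\eps>0$. For each $j$ we can then choose a large $n_j$ and a graph that violates it with $\eps=1/j$ and satisfies the first $j$ conditions for typicality. This gives a typical sequence that contradicts $(*)$. For existence, take $r$ if $\lambda=\Lambda$. If $\lambda>\Lambda$, take a column of $(\lambda-A)^{-1}$, which is positive whp and satisfies the eigenvalue equation at all vertices but one.
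\end{proof}

\begin{remark}\textbf{Properties of the limit in the localized phase.}
\begin{enumerate}
\item Since $\sigma_n\to0$, the unscaled bias distribution of \cite{BCH} converges to $\delta_0$. Our proof does not give the rate at which $\sigma_n$ vanishes.
\item The factor multiplying $S_\alpha$ in \eqref{limit} has a finite moment of order $2\alpha$. It is negative when $D=q+1$. It is also positive with positive probability, since otherwise the limiting mean degree of $\CC$ would exceed $\Lambda$. By dominated convergence, $\PP(\pm\Delta_\infty>x)\sim c_\pm x^{-\alpha}$ with $c_\pm>0$. So the limiting bias has no mean, although the average bias is non-negative on every connected graph.
\item Given $\TT$, the variable $\Psi^\Lambda_o$ is a multiple of $S_\alpha$. Hence $r_i/\sigma_n$ cannot be approximated in probability by functions of the unmarked neighborhood of $i$, however large the fixed radius.
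\end{enumerate}
\end{remark}

\begin{remark}\textbf{Significance of the EFP.}
In every phase $\mu_\infty[0,\infty)=\PP(D\le\Lambda\mid|\TT|=\infty)$. In the localized phase, the EFP is therefore significant in the sense of \cite{HHP} exactly when, in the limit, at least half of the giant component has degree at most $2\sqrt q$.
\end{remark}

\section{A Few Illustrative Examples}

\subsection{Truncated Poisson degrees:} Let $p$ be the Poisson$(c)$ law conditioned to be at most $q+1$, which is the degree law used in \cite{SVK}, and suppose that $\kappa>1$. Then $N$ is Poisson$(c)$ conditioned to be at most $q$, so $\kappa<c$. By \eqref{abounds}, the model is in the localized phase whenever $q\ge c^2$, and
\[
\lambda_1\to2\sqrt q,\qquad\frac{2\log\kappa}{\log(4q)}\le\alpha\le\frac{2\log\kappa}{\log q}<1 .
\]
In this range a cavity solution with finite second moment does not describe the limit. We do not expect simulations to show this easily, because the lower bound $2\sqrt q$ comes from very rare regular balls. A similar slow convergence is discussed in \cite{DoM}.

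\subsection{Degrees three and four:} Let $p_4=\theta=1-p_3$, so that $\rho=2\sqrt3$. If $\theta>2\sqrt3-3$, the mean degree exceeds $\rho$ and the model is in the delocalized phase. On the binary tree, \eqref{g} with $\lambda=\rho$ gives $g=1/(1+\sqrt3)$. By the continuity of $m$ in the offspring law,
\[
\lim_{\theta\downarrow0}\alpha(\rho)=\frac{\log2}{\log(1+\sqrt3)}\approx0.69 .
\]
A cubic graph has constant centrality and no bias. After any sufficiently small positive fraction of its degrees is raised to four, the limiting rescaled centrality has infinite mean.

\subsection{Hubs and other defects:} Change $o(n)$ edges of $\CC$ in any way that leaves it connected and keeps its largest eigenvalue $\lambda_1'$ below a constant $K$. Let $r'$ be the new principal eigenvector. We claim that
\[
\lambda_1'\ge\Lambda-o_p(1),\qquad\operatorname{dist}\big(\mathcal U_n(r'),\mathsf W_{\max(\lambda_1',\Lambda)}\big)\to0\quad\text{in probability}.
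\]
Fix $\eta>0$, and let $\eps_\lambda\le\eta$ be given by Theorem \ref{rigid}. Cover $[0,K]$ by finitely many intervals $(\lambda-\eps_\lambda/2,\lambda+\eps_\lambda/2)$. If $\lambda$ is the center of one that contains $\lambda_1'$, then $r'$ is a positive $\eps_\lambda$-eigenvector of $\CC$ for $\lambda$. So whp $\lambda\ge\Lambda$ and $\mathcal U_n(r')$ is within $\eta$ of $\mathsf W_\lambda$. Any $\lambda'\ge\Lambda$ in the same interval shares almost eigenvectors with $\lambda$, so $\operatorname{dist}(\mathsf W_\lambda,\mathsf W_{\lambda'})\le2\eta$. The claim follows.

For instance, join one vertex to a fixed number $k>\Lambda^2$ of others, which creates a hub as in \cite{MZN}. Then $\lambda_1'\ge\sqrt k>\Lambda$. Even in the delocalized phase, this single vertex turns the centralities throughout the graph into a stable wave of index $\alpha(\lambda_1')<1$. The limit depends on the defect only through the eigenvalue that it creates.

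\end{document}
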